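# The Optimal Learning Curve of Safe Multi-Task Bayesian Optimization in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much supplementary tasks can accelerate Bayesian optimization in high dimension, and what safety and unknown task correlations cost. The tasks are samples of a multi-task Gaussian process with squared exponential kernel on a ball in $\mathbb R^d$, and $d\to\infty$. We prove that no policy with $\alpha d$ evaluations of the main task and $o(d^2)$ evaluations in total can improve on the value $-\Gamma_\rho(\alpha)\sqrt d$ to leading order. Here $\rho$ is the multiple correlation of the tasks, and $\Gamma_\rho$ is given by a one-dimensional variational formula. For vanishing noise, this value is attained by a policy that is safe and does not know the correlation matrix. The curve saturates at a plateau, which is optimal at every fixed noise level for all budgets $d\ll N\ll d^2$. If the domain is larger than a lengthscale and the initial input is not already very good, supplementary tasks reduce the number of main task evaluations needed to approach the plateau by the asymptotic factor $1-\rho^2$.

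---

Tuning a controller on a real machine takes experiments, each of which costs time and can cause damage. Bayesian optimization (BO) chooses these experiments with the help of a Gaussian process (GP) model of the objective. When many parameters must be tuned, it is attractive to move part of the work to a simulator. Multi-task GPs [2] describe the machine (the main task) and its simulators (the supplementary tasks) through a correlation matrix, and they were brought to BO in [3].

Safe BO [4] requires in addition that the main task is never evaluated where its value exceeds a threshold. Lübsen and Eichler [1], continuing [5], derived error bounds for safe BO with an uncertain correlation matrix. Their motivation was the curse of dimensionality, and their experiments show considerable savings. On the other hand, the correlation can be hard to infer [6]. This leaves three questions open. How many evaluations of the main task can a simulator save? How much of the saving is lost to safety? How much is lost because the correlation is unknown?

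Regret theory does not answer these questions. Upper bounds for one task [7] or with additional tasks [8], [9], and lower bounds [10]–[12], describe rates for a growing budget in a fixed dimension. They do not identify the best attainable value when the budget is proportional to the dimension. In high dimension, BO is observed to work well if the lengthscale grows with the diameter of the domain [13], and local search finds surprisingly good values of GP samples [14]. It has remained unclear whether a more elaborate policy could do better.

The closest mathematical results concern spin glasses. Algorithms that move by orthogonal increments were developed in [15], [16], and our policy borrows this idea. Huang and Sellke [17] proved that the resulting value cannot be exceeded by algorithms that depend on the objective in a suitably Lipschitz way. Benning and Döring [18] showed that gradient span algorithms make deterministic progress on isotropic GPs as $d\to\infty$. These results restrict the form of the algorithm, whereas a BO policy maximizes an acquisition function and may depend on its data arbitrarily. For quadratic objectives, query lower bounds without such restrictions are given in [19].

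The contributions of this manuscript are the following.

1. A limit is derived for *every* adaptive policy with $o(d^2)$ evaluations, including unsafe policies that know the correlation matrix and have unlimited computing power.
2. For vanishing noise, a safe policy attains this limit without knowing the correlation matrix (Theorem 9). To the best of our knowledge, this is the first exact determination of the optimal learning curve of high-dimensional BO, even for one task without constraints.
3. The curve is evaluated for small and large budgets, which gives the factor $1-\rho^2$ (Proposition 10). The proof also shows that the spin glass threshold of [17] holds for all algorithms that use $o(d)$ gradients (Corollary 11).

## I. Fundamentals

Throughout, $d\to\infty$ while $R>0$, $c\ge0$, the number of tasks $u$ and their correlation matrix are fixed. Constants $C$ do not depend on $d$. Tensors carry the Frobenius norm, and $P_V$ is the orthogonal projection onto a subspace $V$.

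### A. Multi-Task Gaussian Processes

Inputs are measured in lengthscales, and the domain is $\mathcal X=\{x\in\mathbb R^d:|x|\le R\}$. The main task $f_1$ is to be minimized, starting from a known safe input at the origin.

**Assumption 1.** The function $\boldsymbol f=(f_1,\dots,f_u)$ is a sample of a centered GP with kernel $\Sigma\exp(-|x-x'|^2/2)$, conditioned on a known value $\boldsymbol f(0)$ with $f_1(0)=-c\sqrt d$. The matrix $\Sigma$ is positive definite with unit diagonal.

A *policy* repeatedly selects an input $x\in\mathcal X$ and a task $z$, and observes $f_z(x)$ with independent $\mathcal N(0,\sigma_n^2)$ noise. It finally recommends an input $\hat x\in\mathcal X$. All choices are measurable functions of earlier observations and of independent randomness. A run is *safe* for the threshold $T$ if $f_1(x)\le T$ at every evaluation of the main task. As in [1], the supplementary tasks are unconstrained.

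By Gaussian conditioning,

$$f_z(x)=e^{-|x|^2/2}\big(f_z(0)-H_z(x)\big),\tag{1}$$

where $\boldsymbol H$ is a centered GP with kernel $\Sigma\,(e^{x\cdot x'}-1)$. With $S=\{2,\dots,u\}$, define

$$w=\Sigma_{SS}^{-1}\Sigma_{S1},\qquad \rho=(\Sigma_{1S}\,w)^{1/2},\qquad\bar\rho=(1-\rho^2)^{1/2},$$

and set $\rho=0$ for a single task. Linear regression gives

$$H_1=\rho\,h^{\rm s}+\bar\rho\,h^{\rm p},\qquad \rho\,h^{\rm s}=\sum_{z\in S}w_zH_z .$$

The *shared* part $h^{\rm s}$ and the *private* part $h^{\rm p}$ are independent GPs with kernel $e^{x\cdot x'}-1$. Each supplementary $H_z$ is a multiple of $h^{\rm s}$ plus a remainder, and these remainders are jointly independent of $(h^{\rm s},h^{\rm p})$.

### B. The Feature Space

Let $\mathcal H$ be the reproducing kernel Hilbert space of $e^{x\cdot x'}$. It consists of the power series with $\|h\|_{\mathcal H}^2=\sum_k\|\nabla^kh(0)\|^2/k!<\infty$. A finite family $(g_i)$ in $\mathcal H$ is called *contractive* if $\|\sum_i\beta_ig_i\|_{\mathcal H}\le|\beta|$ for all vectors $\beta$. A function is called *elementary* if it is a finite sum of polynomials times exponentials $e^{a\cdot x}$.

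**Lemma 2.** Let $h\in\mathcal H$ and $x,x'\in\mathcal X$.

(i) $\sum_k\|\nabla^kh(x)\|^2/(2^kk!)\le e^{2R^2}\|h\|_{\mathcal H}^2$.

(ii) There is a matrix $S_h\succeq0$, independent of $x,x'$, with $\operatorname{tr}S_h\le4e^{2R^2}\|h\|^2_{\mathcal H}$ and
$$|h(x)-h(x')|^2+|\nabla h(x)-\nabla h(x')|^2\le(x-x')^TS_h(x-x').$$

(iii) A contractive family satisfies $\sum_ig_i(x)^2\le e^{|x|^2}$ and
$$\sum_i\nabla g_i(x)\nabla g_i(x)^T\preceq e^{|x|^2}(I+xx^T).$$

(iv) For elementary $g$ and $\kappa>0$ there is an elementary $\tilde g$, independent of $x$, such that $X\sim\mathcal N(x,I/\kappa)$ satisfies
$$\mathbb E\,\tilde g(X)=g(x),\qquad\mathbb E\,\tilde g(X)^2=\sum_k\frac{\|\nabla^kg(x)\|^2}{\kappa^kk!}.$$

*Proof:* See Appendix A. ∎

### C. Innovations

To bound the performance of a policy with $N$ evaluations, we may reveal more than it observes. At time zero we reveal its randomness, all noise variables and the remainders of the supplementary tasks. Each evaluation at $x$ then reveals $h^{\rm s}(x)$ in a *shared step*. An evaluation of the main task also reveals $h^{\rm p}(x)$ in a subsequent *private step*. We append void steps so that there are $n=\max(2N,d)$ steps.

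If step $i$ takes place at $a$, let $\psi_i$ be the normalized Gram–Schmidt residual of $x\mapsto e^{a\cdot x}-1$ against the earlier steps of the same type. Set $\psi_i=0$ if the residual vanishes or the step is void. Put $g_i=\rho\psi_i$ for shared steps and $g_i=\bar\rho\psi_i$ otherwise. Sequential Gaussian conditioning shows that the posterior mean of $H_1$ after $b$ steps is

$$\mu_b=\sum_{i\le b}\xi_ig_i.\tag{2}$$

Here $g_i$ is determined before step $i$, and $\xi_i$ is standard normal and independent of the past. When $\psi_i=0$, an independent $\xi_i$ is drawn. The $g_i$ are elementary, and they are contractive because $\rho^2+\bar\rho^2=1$.

## II. Safe Bayesian Optimization

This section first defines the curve $\Gamma_\rho$. Section II-B shows that no policy improves on it. Section II-C constructs a safe policy that attains it and states the main result.

### A. The Learning Curve

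**Definition 3.** Let $0<\alpha<\infty$. A *schedule* consists of $r\in[0,R^2]$ and a nondecreasing function $q:(0,\alpha]\to[0,r]$. Set $q(t)=-\infty$ for $t\le0$, let $\tau(s)=\sup\{t\le\alpha:q(t)\le s\}$, and define

$$\Psi(s)=\rho^2e^s+\bar\rho^2\int_{\tau(s)-1}^{\tau(s)}e^{q(t)}\,dt .$$

The *learning curve* is

$$\Gamma_\rho(\alpha)=\sup\ e^{-r/2}\Big(c+\int_0^r\lambda(s)\,ds\Big),\tag{3}$$

where the supremum runs over all schedules and all measurable $\lambda\ge0$ with

$$\int_0^s\lambda^2\le\Psi(s)\qquad\text{for all }s\in[0,r].\tag{4}$$

For $\alpha=\infty$ we take $\Psi(s)=e^s$. The resulting value $\Gamma(\infty)$ does not depend on $\rho$.

To interpret the formula, think of an optimizer that moves away from the origin and makes its $(td)$-th main task evaluation at squared distance $q(t)$. Then $d\,\Psi(s)$ is the squared norm of the part of the gradient that it has learned. The shared part is always up to date. For the private part, only the last $d$ main task evaluations count. Constraint (4) says that each piece of the gradient can be used only once.

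Note that $\Psi$ is nondecreasing and that $\Psi(s)\le e^s$.

**Lemma 4.** If $\int_0^s\lambda^2\le K\Psi(s)+\omega$ on $[0,r]$, with $K\ge1$ and $\omega\ge0$, then
$$e^{-r/2}\Big(c+\int_0^r\lambda\Big)\le\sqrt K\,\Gamma_\rho(\alpha)+R\sqrt\omega .$$
Moreover, $\Gamma_\rho(\alpha)$ is continuous in $\rho\in[0,1]$, and it tends to $\Gamma(\infty)$ as $\alpha\to\infty$, uniformly in $\rho$.

*Proof:* Set $\lambda$ to zero as long as $\int_0^s\lambda^2\le\omega$. By Cauchy–Schwarz, this reduces $\int\lambda$ by at most $R\sqrt\omega$. After division by $\sqrt K$, the result satisfies (4).

Continuity follows because replacing $\rho$ by $\rho'$ changes $\Psi$ by at most $|\rho^2-\rho'^2|e^{R^2}$. For the limit, the schedule $q(t)=r\max(t-1,0)/(\alpha-1)$ satisfies $e^s\le e^{R^2/(\alpha-1)}\Psi(s)$. ∎

### B. Arbitrary Policies

A general policy need not follow a path, and its evaluations may span all of $\mathbb R^d$. The next lemma shows that every value of the posterior mean can nevertheless be bounded along a path with orthogonal increments. Its proof uses Gaussian smoothing in a PAC-Bayes inequality. That technique is taken from [20] and was applied to non-adaptive sums of random tensors in [21].

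**Lemma 5.** Let $\mu_b$ have the form (2), with a predictable, elementary and contractive family $(g_i)_{i\le n}$, where $d\le n=o(d^2)$. Fix $\eta,\varepsilon>0$. With probability tending to one, the following holds for all $x\in\mathcal X$.

There are $J\le2R^2/\eta+1$, times $0=b_0\le\dots\le b_J=n$ and points $x_0=0,x_1,\dots,x_J$ such that $q_j=|x_j|^2$ is nondecreasing, $q_J\le|x|^2$, and

(i) for each $j$, either $q_j-q_{j-1}\le\eta$ or $b_j-b_{j-1}=1$;

(ii) for each $j$, $\sum_{i\le b_j}|\nabla g_i(x)-\nabla g_i(x_j)|^2\le\varepsilon d$;

(iii) with $a_j=d^{-1}\sum_{b_{j-1}<i\le b_j}|\nabla g_i(x)|^2$,
$$\frac{\mu_n(x)}{\sqrt d}\le\sum_{j=1}^J\sqrt{(q_j-q_{j-1})\,a_j}+\varepsilon .$$

*Proof:* Put $\kappa=(nd)^{1/3}$. Then $d^{2/3}\le\kappa=o(d)$ and $n=o(\kappa^2)$.

*Step 1: few directions matter at each time.* With probability tending to one, $\sum_i\xi_i^2\le2n$. On this event, contractivity gives $\|\mu_b\|_{\mathcal H}^2\le2n$ for all $b$. By Lemma 2(ii), the matrices $S_{\mu_b}+\sum_{i\le b}S_{g_i}$ then have trace at most $Cn$.

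Let $U_b$ be the span of $m=\lceil Cn/\kappa\rceil=o(\kappa)$ leading eigenvectors of this matrix, and let $U_0=\{0\}$. The subspace $U_b$ is known at time $b$. On the above event, all remaining eigenvalues are at most $\kappa$. Hence, for all $x\in\mathcal X$ and all subspaces $V\supseteq U_b$,

$$|\mu_b(x)-\mu_b(P_Vx)|^2+\sum_{i\le b}|\nabla g_i(x)-\nabla g_i(P_Vx)|^2\le\kappa R^2.\tag{5}$$

*Step 2: choice of the times.* We set $V_0=\{0\}$, $V_j=U_{b_1}+\dots+U_{b_j}$ and $x_j=P_{V_j}x$. Thus $|x_j-x_{j-1}|^2=q_j-q_{j-1}$.

Given $b_j<n$, let $b$ be the first time in $(b_j,n]$ with $|P_{V_j+U_b}x|^2>q_j+\eta$, and put $b_{j+1}=b-1$ and $b_{j+2}=b$. If no such time exists, put $b_{j+1}=n$. This gives (i). Each pair of new times increases $q_j$ by more than $\eta$, which bounds $J$.

Inequality (5) gives (ii). Since $V_j$ contains both $U_{b_{j-1}}$ and $U_{b_j}$, it also gives

$$\mu_n(x)=\sum_{j=1}^J(\mu_{b_j}-\mu_{b_{j-1}})(x_j)+o(\sqrt d).\tag{6}$$

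*Step 3: an event that covers all choices.* Fix $\zeta\in(0,R)$ and a finite set $\Lambda\subset(0,\infty)$. Consider any deterministic tuple $b_1\le\dots\le b_j$ with $j\le2R^2/\eta+1$. The set $V_{j-1}\cap\mathcal X$ has a $\zeta$-net with at most $(3R/\zeta)^{jm}$ points, which can be enumerated at time $b_{j-1}$. For a net point $x^\circ$ and $\theta=\ell\kappa/\sqrt d$ with $\ell\in\Lambda$, define

$$M=\int\exp\Big(\sum_{b_{j-1}<i\le b_j}\Big[\theta\xi_i\tilde g_i(x')-\frac{\theta^2}2\tilde g_i(x')^2\Big]\Big)\,\mathcal N(x^\circ,I/\kappa)(dx').$$

By predictability and Tonelli's theorem, $\mathbb EM=1$. There are $e^{o(\kappa)}$ choices of the tuple, the index of the net point and $\ell$. By Markov's inequality and a union bound, with probability tending to one, $\ln M\le o(\kappa)$ for all of them simultaneously. This includes the tuples from Step 2, whatever $x$ is.

*Step 4: one block.* Choose $x^\circ$ within $\zeta$ of $x_{j-1}$. Apply the inequality $\mathbb E_QF\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^F$ with $\pi=\mathcal N(x^\circ,I/\kappa)$ and $Q=\mathcal N(x_j,I/\kappa)$. By Lemma 2(iv),

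$$\theta(\mu_{b_j}-\mu_{b_{j-1}})(x_j)\le\frac\kappa2|x_j-x^\circ|^2+\frac{\theta^2}2\sum_{b_{j-1}<i\le b_j}\sum_k\frac{\|\nabla^kg_i(x_j)\|^2}{\kappa^kk!}+o(\kappa).$$

In the double sum, the terms with $k=0$ total at most $e^{R^2}$ by Lemma 2(iii). Those with $k\ge2$ total at most $4e^{2R^2}n/\kappa^2=o(1)$ by Lemma 2(i). Write the terms with $k=1$ as $d\,a_j'/\kappa$, where $a_j'\le C$ by Lemma 2(iii). Division by $\theta\sqrt d=\ell\kappa$ gives

$$\frac{(\mu_{b_j}-\mu_{b_{j-1}})(x_j)}{\sqrt d}\le\frac{|x_j-x^\circ|^2}{2\ell}+\frac{\ell a_j'}2+o(1).$$

By compactness, $\Lambda$ can be chosen in advance so that the minimum over $\ell\in\Lambda$ of the first two terms is at most $|x_j-x^\circ|\sqrt{a'_j}+\zeta$. Furthermore, $|x_j-x^\circ|\le\sqrt{q_j-q_{j-1}}+\zeta$, and $\sqrt{a_j'}\le\sqrt{a_j}+o(1)$ by (5). Inserting these bounds into (6) and taking $\zeta$ small proves (iii). ∎

It remains to bound the $a_j$ in terms of the budget.

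**Proposition 6.** Let Assumption 1 hold and let $\alpha\in(0,\infty]$. For any noise level and any sequence of policies with $o(d^2)$ evaluations, of which at most $\alpha d$ concern the main task,
$$\mathbb P\big\{f_1(\hat x)\ge-(\Gamma_\rho(\alpha)+\varepsilon_0)\sqrt d\,\big\}\to1\qquad\text{for every }\varepsilon_0>0 .$$

*Proof:* Given all $n$ steps, $H_1(\hat x)-\mu_n(\hat x)$ is centered Gaussian with variance at most $e^{R^2}$. By (1), it suffices to bound $e^{-r/2}(c+\mu_n(x)/\sqrt d)$ for $x=\hat x$ and $r=|x|^2$. Apply Lemma 5 with $\varepsilon<1$. Below, $d$ is large and $C$ depends only on $R$. Assume first that $\alpha<\infty$.

*Shared steps.* Lemma 2(iii) at $x_j$, applied to the shared $\psi_i$, and Lemma 5(ii) give

$$\frac1d\sum_{i\le b_j\text{ shared}}|\nabla g_i(x)|^2\le\rho^2e^{q_j}+C\sqrt\varepsilon.\tag{7}$$

*Private steps.* Let the columns of $W_l$ be the vectors $\nabla g_i(x)$ of the first $l$ private steps. Let $j(l)$ be the block that contains the $l$-th private step. Denote singular values by $\mathsf s_1\ge\mathsf s_2\ge\dots$.

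Evaluating the same gradients at $x_{j(l)}$ gives a matrix $W_l'$ with $\|W_l-W_l'\|^2\le\varepsilon d$. By Lemma 2(iii), $\mathsf s_2(W_l')\le\bar\rho e^{q_{j(l)}/2}$. With $k=\lceil\sqrt\varepsilon\,d\rceil$, Weyl's inequality yields

$$\mathsf s_{k+1}(W_l)\le\mathsf s_2(W'_l)+\mathsf s_k(W_l-W_l')\le\bar\rho\,e^{q_{j(l)}/2}+\varepsilon^{1/4}.$$

Deleting $i$ columns is a perturbation of rank at most $i$, so $\mathsf s_{k+1+i}(W_l)\le\mathsf s_{k+1}(W_{l-i})$. Moreover, $\mathsf s_1(W_l)\le C$, and $W_l$ has rank at most $\min(d,l)$. Summing the squared singular values gives

$$\frac{\|W_l\|^2}d\le\frac{\bar\rho^2}d\sum_{\max(l-d,0)<l'\le l}e^{q_{j(l')}}+C\varepsilon^{1/4}.\tag{8}$$

*A schedule.* For the $l$-th private step, set $q(t)=q_{j(l)-1}$ on $((l-1)/d,l/d]$. Set $q(t)=r$ on the rest of $(0,\alpha]$. Call block $j$ *short* if $0<q_j-q_{j-1}\le\eta$. Define $\lambda=\sqrt{a_j/(q_j-q_{j-1})}$ on $(q_{j-1},q_j]$ for short blocks, and $\lambda=0$ elsewhere.

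A block with $q_j-q_{j-1}>\eta$ consists of one step, so it has $a_j\le C/d$. Hence Lemma 5(iii) gives $\mu_n(x)/\sqrt d\le\int_0^r\lambda+2\varepsilon$.

Let $s\in(q_{j-1},q_j]$ for a short block $j$, and let $l$ be the number of private steps up to time $b_j$. Then $q_j\le s+\eta$ and $\tau(s)\ge l/d$. Also, $q_{j(l')}\le q_{j(l')-1}+\eta$ for all but at most $J$ indices $l'$. The integral $\int_{\tau-1}^\tau e^{q(t)}dt$ is nondecreasing in $\tau$. Thus (7) and (8) imply

$$\int_0^s\lambda^2\le a_1+\dots+a_j\le e^\eta\Psi(s)+C\varepsilon^{1/4}.$$

The bound on $\int_0^s\lambda^2$ extends to all $s\in[0,r]$, because $\Psi$ is nondecreasing and $\lambda$ vanishes outside the short blocks. For $\alpha=\infty$, the same bound follows by applying the argument for (7) to the whole family $(g_i)$.

Lemma 4 now gives
$$e^{-r/2}\big(c+\mu_n(x)/\sqrt d\big)\le e^{\eta/2}\Gamma_\rho(\alpha)+C\varepsilon^{1/8}.$$
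Taking $\eta$ and $\varepsilon$ small completes the proof. ∎

### C. A Safe Policy

#### Plans

Let $\alpha<\infty$. A *plan* consists of numbers $0=p_0\le\dots\le p_J\le R^2$ and $0=\tau_0\le\dots\le\tau_J\le\alpha$. Stage $k$ will spend up to about $(\tau_k-\tau_{k-1})d$ main task evaluations and then move to squared distance $p_k$. A plan is *strict* if all these inequalities are strict.

Put $p(t)=p_{k-1}$ on $[\tau_{k-1},\tau_k)$, $p(t)=-\infty$ for $t<0$, and $p_{-1}=-\infty$. Define the *signals* and *levels* of the plan by

$$a_k=\rho^2(e^{p_{k-1}}-e^{p_{k-2}})+\bar\rho^2\int_{\tau_{k-1}}^{\tau_k}\big(e^{p(t)}-e^{p(t-1)}\big)dt,\tag{9}$$

$$E_k=e^{-p_k/2}\Big(c+\sum_{l\le k}\sqrt{(p_l-p_{l-1})\,a_l}\Big).$$

The next lemma is the reason why safety is free. A plan that falls back to the initial level does at least as well if it is started from that stage.

**Lemma 7.** For every $\rho\in[0,1]$ and $\varepsilon>0$, there is a strict plan with $E_J>\Gamma_\rho(\alpha)-\varepsilon$ and $E_k>c-\varepsilon$ for all $k$.

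*Proof:* Take a schedule and a function $\lambda$ that satisfy (4). Put $A(s)=e^{-r/J}\int_0^s\lambda^2$, and $\tau_k=\tau(kr/J)$ for $k\ge1$. Define recursively

$$A_k=a_1+\dots+a_k=\rho^2e^{p_{k-1}}+\bar\rho^2\int_{\tau_k-1}^{\tau_k}e^{p(t)}dt,\qquad p_k=\max\{s\le r:A(s)\le A_k\}.$$

Both sequences are nondecreasing. We claim that $p_k\ge kr/J$. If this holds for all smaller indices, then $p(t)\ge q(t)-r/J$ on $(0,\tau_k)$. Hence $A_k\ge e^{-r/J}\Psi(kr/J)\ge A(kr/J)$, which proves the claim.

In particular, $p_J=r$. Since $A(p_k)=\min(A_k,A(r))$, we have $a_k\ge A(p_k)-A(p_{k-1})$. By Cauchy–Schwarz,
$$\sum_k\sqrt{(p_k-p_{k-1})a_k}\ge e^{-r/(2J)}\int_0^r\lambda .$$
So there is a plan with $E_J>\Gamma_\rho(\alpha)-\varepsilon$.

Let $k^*$ be its last index with $E_{k^*}\le c$, which exists because $E_0=c$. Consider the shifted plan $p'_k=p_{k^*+k}-p_{k^*}$, $\tau'_k=\tau_{k^*+k}-\tau_{k^*}$, which may have no stages. In (9), the shift multiplies all terms by $e^{-p_{k^*}}$ and removes some of the subtracted ones. Hence $a'_k\ge e^{-p_{k^*}}a_{k^*+k}$. Together with $c\ge E_{k^*}$, this gives $E'_k\ge E_{k^*+k}$.

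Thus the final level has not decreased, and all levels are at least $c$. The levels are continuous in the plan, so a small perturbation makes it strict. ∎

#### The Algorithm

Cut $[0,1)$ into half-open intervals at the points $\tau_k\bmod1$, and assign coordinate $i$ to the interval containing $(i-1)/d$. This divides the coordinates into a bounded number of *cells* $\mathcal C$, each of size proportional to $d$. Let $\Pi_{\mathcal C}$ be the coordinate projections. Stage $k$ *probes* the cells that lie in $[\tau_{k-1},\tau_k)\bmod1$.

Start with $x_0=0$, $G_0=0$, $V_0=\{0\}$ and a memory vector $G^{\rm p}=0$. Stage $k=1,\dots,J$ proceeds as follows.

1. Obtain $G^{\rm s}=\sum_{z\in S}w_z\nabla H_z(x_{k-1})$ from the supplementary tasks.
2. For each coordinate $i$ in a probed cell, overwrite $G^{\rm p}_i$ with $\partial_iH_1(x_{k-1})-G^{\rm s}_i$.
3. Set $G_k=G^{\rm s}+G^{\rm p}$ and $D_k=(I-P_{V_{k-1}})(G_k-G_{k-1})$.
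4. Set $v_k=D_k/|D_k|$ and move to $x_k=x_{k-1}+\sqrt{p_k-p_{k-1}}\,v_k$.
5. Set $V_k=V_{k-1}+\operatorname{span}\{\Pi_{\mathcal C}D_k:\mathcal C\text{ a cell}\}$.

The recommendation is $x_J$. By construction, $x_k\in V_k$ and $|x_k|^2=p_k$. Each $P_{V_k}$ commutes with the $\Pi_{\mathcal C}$, and the vectors $\Pi_{\mathcal C}D_k$ are mutually orthogonal. We first analyze this idealized version, which uses exact derivatives and the true $w$.

**Lemma 8.** For a strict plan, $f_1(x_k)/\sqrt d\to-E_k$ in probability for every $k$. Moreover, $|\Pi_{\mathcal C}D_k|/\sqrt d$ has a positive limit in probability, unless $\rho=0$ and $\mathcal C$ is not probed in stage $k$. In that case $\Pi_{\mathcal C}D_k=0$.

*Proof:* Let $\mathcal G_k$ contain the history and the values and gradients of $h^{\rm s}$ and $h^{\rm p}$ on all of $V_k$. Then $x_k$ and $V_k$ are $\mathcal G_{k-1}$-measurable. Write $\Delta=x_k-x_{k-1}$, and let $v\perp V_k$. For $h\in\{h^{\rm s},h^{\rm p}\}$, consider the functionals

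$$h(x_k)-h(x_{k-1})-\Delta\cdot\nabla h(x_{k-1}),\qquad v\cdot\big(\nabla h(x_k)-\nabla h(x_{k-1})\big).\tag{10}$$

Their prior covariances with $h(x)$ are
$$e^{x_{k-1}\cdot x}(e^{\Delta\cdot x}-1-\Delta\cdot x)\qquad\text{and}\qquad(v\cdot x)\,e^{x_{k-1}\cdot x}(e^{\Delta\cdot x}-1).$$
Both vanish on $V_{k-1}$ together with their gradients. By sequential Gaussian conditioning, the functionals (10) therefore have their prior law given $\mathcal G_{k-1}$. The first has variance at most $e^{R^2}$. The second family is an isotropic Gaussian vector in $V_k^\perp$ with variance $e^{p_k}-e^{p_{k-1}}$ per direction.

Complete this vector by an independent Gaussian component in $V_k$ with the same variance, and call the result $Z_{k+1}$. Put $Z_1=\nabla h(0)$. We obtain mutually independent vectors $Z^{\rm s}_k,Z^{\rm p}_k\sim\mathcal N(0,(e^{p_{k-1}}-e^{p_{k-2}})I)$ such that, for both parts,

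$$\nabla h(x_{k-1})-(Z_1+\dots+Z_k)\in V_{k-1}.\tag{11}$$

Call the independent vectors $\rho\,\Pi_{\mathcal C}Z^{\rm s}_j$ and $\bar\rho\,\Pi_{\mathcal C}Z_j^{\rm p}$ *pieces*. Assign the former to stage $j$. Assign the latter to the first stage $k\ge j$ that probes $\mathcal C$, if there is one. Let $\tilde D_k$ be the sum of the pieces assigned to stage $k$. By (11) and induction,

$$D_k=(I-P_{V_{k-1}})\tilde D_k,\qquad V_k=\operatorname{span}\{\Pi_{\mathcal C}\tilde D_l:l\le k,\ \mathcal C\text{ a cell}\}.$$

Thus $V_{k-1}$ has bounded dimension and is independent of $\tilde D_k$, so $|D_k-\tilde D_k|=O_{\mathbb P}(1)$. Adding the variances of the pieces gives $|\tilde D_k|^2/d\to a_k$ by (9) and the law of large numbers. The statement on $\Pi_{\mathcal C}D_k$ follows in the same way, because every $Z_k$ has positive variance.

By (11), $v_k\cdot\nabla H_1(x_{k-1})$ is the inner product of $v_k$ with the sum of all pieces of index $j\le k$. The pieces assigned to earlier stages sum to a vector in $V_{k-1}$ and contribute zero. Those assigned to stage $k$ contribute $|D_k|$. The remaining ones are independent of $v_k$ and contribute $O_{\mathbb P}(1)$. Together with the bound on the first functional in (10), this gives

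$$H_1(x_k)-H_1(x_{k-1})=\sqrt{d\,(p_k-p_{k-1})\,a_k}+o_{\mathbb P}(\sqrt d).$$

Summation and (1) finish the proof. ∎

#### Main Result

**Theorem 9.** Let Assumption 1 hold, and let $\alpha\in(0,\infty]$ and $\varepsilon>0$.

(i) Every policy with at most $\alpha d$ evaluations of the main task and $o(d^2)$ evaluations in total satisfies
$$f_1(\hat x)\ge-(\Gamma_\rho(\alpha)+\varepsilon)\sqrt d$$
with probability tending to one. This holds even if the policy is unsafe, knows $\Sigma$ and observes no noise.

(ii) Suppose that $\sigma_n\to0$, at any rate. There is a policy that does not depend on $\Sigma$ and makes at most $\alpha d$ evaluations of the main task and $O(d)$ in total, with the following property. For every $\Sigma$, with probability tending to one, it is safe for $T=-(c-\varepsilon)\sqrt d$ and
$$f_1(\hat x)\le-(\Gamma_\rho(\alpha)-\varepsilon)\sqrt d .$$

(iii) For fixed $\sigma_n$ and any budget $N$ with $N/d\to\infty$, there is such a policy for $\alpha=\infty$ that makes at most $N$ evaluations.

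*Proof:* Part (i) is Proposition 6. Part (iii) follows from (ii) by averaging a slowly growing number of repetitions of each evaluation. In (ii) we may assume $\alpha<\infty$, by Lemma 4.

*Derivatives.* Put $\delta=\sqrt{\sigma_n}+1/d$. Using (1), we replace $\partial_iH_z(x)$ by the observed quotient $(H_z(x+\delta e_i)-H_z(x))/\delta$. By Lemma 12 in Appendix B, the resulting error in a gradient has norm $O_{\mathbb P}((\delta+\sigma_n/\delta)\sqrt d)=o_{\mathbb P}(\sqrt d)$, also at adaptively chosen points.

*Correlations.* The policy first measures these quotients at the origin, for all tasks and $i\le\lceil\sqrt d\rceil$. Without noise, they are independent $\mathcal N(0,\Sigma(e^{\delta^2}-1)/\delta^2)$ vectors. The noise has root mean square $o_{\mathbb P}(1)$. Hence their empirical correlation matrix converges to $\Sigma$, which gives consistent estimates $\hat w$ and $\hat\rho$.

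*Choice of the plan.* Apply Lemma 7 with $\varepsilon/2$. By Lemma 4, the plan for one value of $\rho$ retains its two properties on a neighborhood of that value. By compactness, there is a finite list of plans and a radius such that every point of $[0,1]$ has a listed plan that is valid within this radius. The policy selects such a plan for $\hat\rho$.

Small correlations are treated separately. Fix $\rho_1>0$ such that $\Gamma_\rho(\alpha)\le\Gamma_0(\alpha)+\varepsilon/4$ for $\rho\le2\rho_1$. If $\hat\rho\le\rho_1$, the policy sets $\hat w=0$ and runs the plan for $\rho=0$. This is the single-task algorithm with $h^{\rm p}=H_1$.

With probability tending to one, the selected plan has all levels above $c-\varepsilon/2$ and final level above $\Gamma_\rho(\alpha)-3\varepsilon/4$, and it uses the supplementary tasks only if $\rho>0$. Since the list is finite, it suffices to analyze each such plan separately.

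*Stability.* We compare the actual run with the idealized run on the same sample. By induction over the stages, the points $x_k$ and the vectors $G_k/\sqrt d$ and $D_k/\sqrt d$ of the two runs differ by $o_{\mathbb P}(1)$.

Indeed, by Lemma 12 the maps $\nabla H_z/\sqrt d$ are bounded and Lipschitz with constants $O_{\mathbb P}(1)$, which gives the claim for $G_k$. The projection in step 3 is the sum of the rank-one projections onto the nonzero vectors $\Pi_{\mathcal C}D_l$, $l<k$. By Lemma 8, each of these vectors either vanishes in both runs or has norm of order $\sqrt d$. So projection and normalization preserve errors of order $o_{\mathbb P}(1)$.

*Conclusion.* Every evaluation takes place within distance $o_{\mathbb P}(1)$ of an idealized point $x_k$. By Lemmas 8 and 12, the value of $f_1$ there is $-(E_k+o_{\mathbb P}(1))\sqrt d$, uniformly over the evaluations. This proves safety, and the bound on $f_1(\hat x)$ follows in the same way. For large $d$, all inputs lie in $\mathcal X$ because $p_J<R^2$. The policy makes at most $\tau_Jd+O(\sqrt d)\le\alpha d$ evaluations of the main task and $O(d)$ in total. ∎

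### Practical Considerations

The safety requirement is restrictive when $c>0$ and $\varepsilon$ is small. By (1), an input chosen without data is unsafe with high probability as soon as $ce^{-|x|^2/2}<c-\varepsilon$. The policy can leave this small ball because every step is supported by measurements. It never forms a Gram matrix of the data, so a large number of simulator calls does not slow it down.

The theorem concerns the leading order as $d\to\infty$. It gives no numerical failure probability for a particular $d$, and it does not exclude costs of safety of order $o(\sqrt d)$. For fixed noise and finite $\alpha$, only the limit in part (i) is proved.

## III. Evaluation of the Learning Curve

### A. Savings from Supplementary Tasks

Formula (3) can be evaluated analytically in the cases of most interest.

**Proposition 10.**

(i) For $\alpha\le1$,
$$\Gamma_0(\alpha)=\max_{0\le r\le R^2}\Big(ce^{-r/2}+\sqrt{\alpha(1-e^{-r})}\Big).$$
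This equals $\sqrt{c^2+\alpha}$ if $c>0$ and $R^2\ge\ln(1+\alpha/c^2)$.

(ii) $\Gamma(\infty)=\max_{0\le r\le R^2}Y(r)$, where
$$Y(r)=\begin{cases}ce^{-r/2}+\sqrt r,&r\le1,\\ 2-(\sqrt e-c)\,e^{-r/2},&r\ge1.\end{cases}$$

(iii) If $R>1$ and $c<\sqrt e$, then $\Gamma(\infty)=Y(R^2)$, and as $\alpha\to\infty$,
$$\Gamma(\infty)-\Gamma_\rho(\alpha)=(2+o(1))\big(1-e^{(1-R^2)/4}\big)^2\,\frac{1-\rho^2}\alpha .$$

*Proof:* Let $\varphi>0$ be nonincreasing and Lipschitz. From $2\lambda\le1/\varphi+\varphi\lambda^2$, integration by parts and (4), we obtain

$$2\int_0^r\lambda\le\int_0^r\frac1\varphi+\varphi(r)\Psi(r)+\int_0^r\Psi\,|\varphi'|.\tag{12}$$

(i) Here $\Psi(s)=\int_0^{\tau(s)}e^{q(t)}dt$. For $\varphi(s)=\theta e^{-s}$, the right side of (12) equals $(e^r-1)/\theta+\theta\alpha$. Hence $\int\lambda\le\sqrt{\alpha(e^r-1)}$. Equality holds for $\tau(s)=\alpha(e^s-1)/(e^r-1)$ and $\lambda(s)=e^s\sqrt{\alpha/(e^r-1)}$. The last claim follows from Cauchy–Schwarz.

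(ii) For $r\le1$, the constant $\lambda=\sqrt{e^r/r}$ satisfies (4) and is optimal by Cauchy–Schwarz. For $r\ge1$, let $\lambda_*(s)=e^{\max(s,1)/2}$. Then $A_*(s)=\int_0^s\lambda_*^2$ equals $es$ on $[0,1]$ and $e^s$ on $[1,r]$. So $\lambda_*$ satisfies (4), and it gives equality in (12) for $\varphi=1/\lambda_*$. Its integral is $2e^{r/2}-\sqrt e$.

(iii) For $c<\sqrt e$, the function $Y$ is strictly increasing. Thus only values of $r$ that tend to $R^2$ matter as $\alpha\to\infty$. For $r>1$, inequality (12) with $\varphi=1/\lambda_*$ gives

$$\int_0^r\lambda_*-\int_0^r\lambda\ge\frac14\int_1^r(e^s-\Psi(s))\,e^{-s/2}ds.\tag{13}$$

We have $e^s-\Psi(s)=\bar\rho^2\int_0^1(e^s-e^{q_\theta(s)})\,d\theta$. Here $q_\theta(s)$ is the largest of the numbers $q(\theta),q(\theta+1),\dots$ that does not exceed $s$, or $-\infty$ if there is none.

Fix $\theta$. These numbers, together with $\lceil\sqrt\alpha\rceil$ equidistant points, cut $[1,r]$ into at most $(1+o(1))\alpha$ intervals $[s_0,s_1]$ of length $o(1)$. Inside each of them $q_\theta(s)\le s_0$, and

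$$\int_{s_0}^{s_1}(e^s-e^{s_0})e^{-s/2}ds=2\big(e^{s_1/4}-e^{s_0/4}\big)^2\big(1+e^{(s_0-s_1)/4}\big)^2 .$$

By Cauchy–Schwarz, the right side of (13) is at least $(2-o(1))\bar\rho^2(e^{r/4}-e^{1/4})^2/\alpha$. Multiplication by $e^{-r/2}$ gives the lower bound on the gap.

For the upper bound, let $r=R^2$ and let $\nu$ be a smooth positive probability density on $[0,r]$. Take $q=0$ on $(0,1]$ and $\tau(s)=1+(\alpha-1)\int_0^s\nu$. Uniformly in $s$,
$$e^s-\Psi(s)\le(1+o(1))\frac{L(s)}\alpha,\qquad L(s)=\frac{\bar\rho^2e^s}{2\nu(s)} .$$
Fix $\zeta>0$ and put $A(s)=A_*(s)-(1+\zeta)\min(2s,1)L(s)/\alpha$. For large $\alpha$, this function is increasing and satisfies $A\le\Psi$. On $[0,\frac12]$, the latter uses that $e^s-es$ is bounded away from zero. Taylor expansion and integration by parts show that $\lambda=\sqrt{A'}$ satisfies

$$\int_0^r\lambda_*-\int_0^r\lambda=\frac{(1+\zeta)\bar\rho^2}\alpha\Big(\frac{e^{r/2}}{4\nu(r)}+\frac18\int_1^r\frac{e^{s/2}}{\nu(s)}ds\Big)+O(\alpha^{-2}).$$

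Let $\nu$ approach the density proportional to $e^{s/4}$ on $[1,r]$, with vanishing mass on $[0,1]$ and a peak of growing height and vanishing mass at $r$. The bracket then tends to $2(e^{r/4}-e^{1/4})^2$. Letting $\zeta\to0$ completes the proof. ∎

Under the conditions of (iii) and for vanishing noise, Theorem 9 therefore identifies the number of main task evaluations that is necessary and sufficient to come within $\varepsilon\sqrt d$ of the plateau. As first $d\to\infty$ and then $\varepsilon\to0$, it is asymptotic to

$$2\big(1-e^{(1-R^2)/4}\big)^2\,(1-\rho^2)\,\frac d\varepsilon .$$

For example, a simulator with $\rho=0.9$ saves $81\%$ of these evaluations, whether or not safety is required and whether or not $\rho$ is known.

### B. The Plateau

Supplementary tasks speed up the approach to the plateau, but with $o(d^2)$ evaluations they do not change it. For $c<\sqrt e$, the plateau level is below $2$ for every $R$. In contrast, $\mathcal X$ contains at least $R^d$ points at mutual distance at least one. By Sudakov's inequality [22], the expected global minimum is at most $-c_0\sqrt{d\ln R}+O(1)$ for $R>1$, with an absolute constant $c_0>0$. Thus, for large $R$, no policy with $o(d^2)$ evaluations comes close to the global minimum.

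The same estimate applies to the shared part of the main task. An unlimited simulator with $\rho>0$ would therefore pass the plateau for large $R$. So some bound on the total budget is needed in Theorem 9(i), although we do not claim that the exponent $2$ is sharp.

Lemma 5 also applies to spherical spin glasses. There it yields the threshold of [15], [17] without any stability assumption on the algorithm.

**Corollary 11.** Let $H$ be a centered GP with kernel $\chi(x\cdot x')$, where $\chi$ is a fixed polynomial with nonnegative coefficients and $\chi'(0)=0$. Suppose that an algorithm adaptively observes $o(d^2)$ linear functionals of $H$, for instance $o(d)$ full gradients, and returns $\hat x$ with $|\hat x|\le1$. Then, for every $\varepsilon_0>0$, with probability tending to one,
$$H(\hat x)\le\Big(\int_0^1\sqrt{\chi''(s)}\,ds+\varepsilon_0\Big)\sqrt d .$$

*Proof:* After scaling $H$, the $k$-th coefficient of $\chi$ is at most $1/k!$. The norm of the reproducing kernel Hilbert space of $\chi(x\cdot x')$ then dominates $\|\cdot\|_{\mathcal H}$. The posterior mean has the form (2), with polynomials $g_i$ that are zero or orthonormal in that space. They are therefore contractive, and Bessel's inequality gives $\sum_i|\nabla g_i(x)|^2\le d\chi'(|x|^2)+C$.

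Apply Lemma 5 with $R=1$, and define $\lambda$ as in Proposition 6. Then $\mu_n(\hat x)/\sqrt d\le\int\lambda+2\varepsilon$ and $\int_0^s\lambda^2\le\chi'(s)+C(\eta+\sqrt\varepsilon)$. Use this bound in place of $\Psi$ in (12), with $\varphi=(\chi''+\zeta)^{-1/2}$. This gives
$$\int\lambda\le\int_0^1\sqrt{\chi''+\zeta}+C\zeta^{-1/2}(\eta+\sqrt\varepsilon).$$
Choose first $\zeta$ and then $\eta,\varepsilon$ small, and use $H(\hat x)=\mu_n(\hat x)+O_{\mathbb P}(1)$. ∎

## IV. Conclusion and Outlook

We determined the optimal learning curve of multi-task BO for the squared exponential kernel in high dimension. To leading order and for vanishing noise, the supplementary tasks matter only through their multiple correlation with the main task, and neither safety nor ignorance of the correlation matrix has a cost. A local policy attains the curve, and no acquisition function can improve on it with $o(d^2)$ evaluations.

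Several problems remain open. These include the exact curve for fixed noise and finite $\alpha$, the budget at which the plateau ends, and the corresponding results for box-shaped domains and Matérn kernels.

## References

[1] J. O. Lübsen and A. Eichler, "An analysis of safety guarantees in multi-task Bayesian optimization," arXiv:2503.08555, 2025.

[2] E. V. Bonilla, K. M. A. Chai, and C. K. I. Williams, "Multi-task Gaussian process prediction," *NIPS*, 2007.

[3] K. Swersky, J. Snoek, and R. P. Adams, "Multi-task Bayesian optimization," *NIPS*, 2013.

[4] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[5] J. O. Lübsen, C. Hespe, and A. Eichler, "Towards safe multi-task Bayesian optimization," *L4DC*, 2024.

[6] C. Hvarfner, S. Daulton, M. Balandat, and E. Bakshy, "Pitfalls and remedies for multi-task Bayesian optimization," arXiv:2607.09073, 2026.

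[7] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," *ICML*, 2010.

[8] S. R. Chowdhury and A. Gopalan, "No-regret algorithms for multi-task Bayesian optimization," *AISTATS*, 2021.

[9] W. Huang, Q. Feng, R. Zhu, and C. Hua, "Gaussian process bandits with paired auxiliary observations," arXiv:2610.24737, 2026.

[10] J. Scarlett, "Tight regret bounds for Bayesian optimization in one dimension," *ICML*, 2018.

[11] S. Iwazaki, "Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere," arXiv:2602.17940, 2026.

[12] C. Ma and J. Scarlett, "A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082, 2026.

[13] C. Hvarfner, E. O. Hellsten, and L. Nardi, "Vanilla Bayesian optimization performs great in high dimensions," *ICML*, 2024.

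[14] K. Wu, K. Kim, R. Garnett, and J. R. Gardner, "The behavior and convergence of local Bayesian optimization," *NeurIPS*, 2023.

[15] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Comm. Pure Appl. Math.*, vol. 74, 2021.

[16] A. El Alaoui, A. Montanari, and M. Sellke, "Optimization of mean-field spin glasses," *Ann. Probab.*, vol. 49, 2021.

[17] B. Huang and M. Sellke, "Tight Lipschitz hardness for optimizing mean field spin glasses," *FOCS*, 2022.

[18] F. Benning and L. Döring, "Gradient span algorithms make predictable progress in high dimension," arXiv preprint, 2024.

[19] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[20] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv preprint, 2017.

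[21] I. Aden-Ali, "On the injective norm of sums of random tensors and the moments of Gaussian chaoses," arXiv preprint, 2025.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix

### A. Proof of Lemma 2

(i) Write $h_k=\nabla^kh(0)$. Taylor expansion and Cauchy–Schwarz give

$$\|\nabla^kh(x)\|^2\le\Big(\sum_l\frac{R^l\|h_{k+l}\|}{l!}\Big)^2\le e^{2R^2}\sum_l\frac{\|h_{k+l}\|^2}{2^l\,l!}.\tag{14}$$

Divide by $2^kk!$, sum over $k$, and use $\sum_{k+l=j}1/(2^jk!\,l!)=1/j!$.

(ii) Let $h_k[v]$ be the contraction of one index of $h_k$ with $v$, and define
$$v^TS_hv=e^{2R^2}\sum_l\frac{\|h_{l+1}[v]\|^2+\|h_{l+2}[v]\|^2}{2^l\,l!}.$$
By (14), applied to the power series $\partial_vh$, this bounds $|\partial_vh|^2+|\nabla\partial_vh|^2$ on $\mathcal X$. Take $v=x-x'$ and integrate along the segment. The trace bound follows from $l+1\le2^l$ and $(l+1)(l+2)\le3\cdot2^l$.

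(iii) By duality, contractivity means $\sum_i\langle g_i,h\rangle_{\mathcal H}^2\le\|h\|_{\mathcal H}^2$ for all $h$. The representers of $g\mapsto g(x)$ and $g\mapsto\partial_vg(x)$ have squared norms $e^{|x|^2}$ and $e^{|x|^2}(|v|^2+(v\cdot x)^2)$.

(iv) Put $\tilde g(x')=\mathbb E\,g(x'+\mathrm iZ/\sqrt\kappa)$ with $Z\sim\mathcal N(0,I)$. For $g_a(x)=e^{a\cdot x}$, this is $\tilde g_a(x')=e^{a\cdot x'-|a|^2/(2\kappa)}$. Hence $\mathbb E\,\tilde g_a(X)=g_a(x)$, and
$$\mathbb E\,\tilde g_a(X)\tilde g_{a'}(X)=e^{(a+a')\cdot x+a\cdot a'/\kappa}=\sum_k\frac{\langle\nabla^kg_a(x),\nabla^kg_{a'}(x)\rangle}{\kappa^kk!}.$$
Differentiation in $a$ and $a'$ and bilinearity extend both identities to all elementary functions. ∎

### B. Auxiliary Results

**Lemma 12.** Let $h$ be a centered GP with kernel $e^{x\cdot x'}-1$. For $0<\delta\le1$, let $\nabla_\delta h(x)$ have the entries $(h(x+\delta e_i)-h(x))/\delta$. Then
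$$\mathbb E\sup_{\mathcal X}|\nabla h|+\mathbb E\sup_{\mathcal X}\|\nabla^2h\|_{\rm op}\le C\sqrt d,\qquad\mathbb E\sup_{\mathcal X}|\nabla_\delta h-\nabla h|\le C\delta\sqrt d .$$

*Proof:* The three quantities are suprema over $x\in\mathcal X$ and $|v|,|v'|\le1$ of the Gaussian processes $v\cdot\nabla h(x)$, $v^T\nabla^2h(x)v'$ and
$$v\cdot(\nabla_\delta h-\nabla h)(x)=\sum_{k\ge2}\frac{\delta^{k-1}}{k!}\Big\langle\nabla^kh(x),\sum_iv_ie_i^{\otimes k}\Big\rangle .$$

The standard deviation of a linear functional of $h$ is at most the supremum of that functional over the unit ball of $\mathcal H$. For $g$ in this ball, Lemma 2(i) gives $\|\nabla^kg(x)\|\le C\sqrt{2^kk!}$. Also, $\|\sum_iv_ie_i^{\otimes k}\|=|v|$.

Hence the increments of the three processes have standard deviations at most $C$, $C$ and $C\delta$ times the Euclidean distance of their indices. The indices range over a bounded subset of $\mathbb R^{3d}$. Comparison with a linear Gaussian process by the Sudakov–Fernique inequality [22] gives the claim. ∎
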